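# Epistemic Logic with a Unique Dependency Operator: Non-Axiomatizability from Polynomial to Continuous Function Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding's operator $Kf$ says that some function in a given function domain explains how one variable depends on others. He suggested that knowing *the* dependency means having exactly one such explanation. We add an operator with this meaning. For every function domain on the real line that contains the integer polynomials and consists of continuous functions, we prove that the resulting logic has no recursive axiomatization. This holds for a single agent and without nested operators. If the domain also contains the real entire functions, the logic is $\Pi^1_1$-hard. It is $\Pi^0_1$-complete for the real polynomials and $\Pi^1_1$-complete for the continuous functions, although without the new operator these two domains have the same decidable logic. Among domains of real polynomials containing the affine functions, only the affine domain is decidable. The proof encodes functional and differential equations in a language with neither function symbols nor equality. We also determine the degree of the logic for the full domain on an infinite set and for variable domains.

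## 1 Introduction

Logics of "knowing-value" [19] and their extensions by dependency operators [4, 5] usually identify dependency with functionality: worlds that agree on the arguments must agree on the result. Ding [8] observed that an agent also has prior views about which functions could be responsible. He represented these views by a function domain $\mathbf F$, and read $Kf(C,d)$ as saying that some member of $\mathbf F$ computes $d$ from $C$ throughout the agent's uncertainty. He axiomatized this operator for three fixed domains and for domains that vary with the model.

This settles one half of the question with which his paper opens and closes, namely what it is to know *a* dependency and what it is to know *the* dependency. Suppose a scientist is sure that $d$ is a polynomial in $c$. If she considers only three values of $c$ possible, infinitely many polynomials agree with her information. If infinitely many values are possible, at most one does. The operator $Kf$ need not separate these situations. In his final section, Ding proposes a second reading, on which knowledge requires a unique explanation, or very few. He leaves its formal treatment open.

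We study this reading through an operator $Ku(C,d)$, true when exactly one function in $\mathbf F$ fits. The domains of most interest are those in which laws are ordinarily stated: polynomial, analytic, smooth or continuous functions of real numbers. With $Kf$ alone they all have one decidable logic, because polynomials interpolate finite data.

Our main theorem is that, with $Ku$, **no function domain between the integer polynomials and the continuous functions on $\mathbb R$ has a recursively axiomatizable logic**. We assume nothing else about the domain, not even countability or closure under inverses. On these domains, allowing finitely many explanations gives the same operator, so the theorem also covers that version of Ding's proposal.

Part of the proof follows a known route. Dependency configurations can define a group and its endomorphisms by the constructions of von Staudt. Herrmann [11] used this for database dependencies, and Li [14] and Kühne and Yashfe [13] used it for conditional independence. Section 2.2 adapts the method to function domains with parameters. On the real line that method alone gives no undecidability, since the continuous endomorphisms of $(\mathbb R,+)$ form the decidable field $\mathbb R$. Polynomial representations meet a related obstacle. In characteristic zero, taking differentials turns algebraic matroids into linear ones [12]. Recognition of these matroids is therefore decidable, in contrast with Boege and Yashfe's recent undecidability theorem for positive characteristic [6].

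We let the endomorphisms vary with parameters, so that they form a ring of functions. The difficulty is to exclude models in which these functions are constant, and to do so without knowing what else belongs to $\mathbf F$. We use a polynomial map that is not injective but whose Jacobian has a left inverse with integer polynomial entries. In a constant model, the inverse of the Jacobian supplies a dependency witness inside $\mathbf F$. In the intended model no witness exists. One negated $Kf$ atom then separates the two cases.

The closest result about continuous functions is Taylor's theorem [18] that it is undecidable whether a finite set of identities can be satisfied by continuous operations on $\mathbb R$. There, functions have names and can be reused and composed. Our language cannot name a function or compare two values, and recovering these abilities is the main task. Our last step, defining integers by differential equations and Chebyshev polynomials, draws on ideas of Adler [2] and Denef [7].

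Section 2 defines the logic and constructs coordinates in its models. Section 3 proves the main theorem. Section 4 gives matching upper bounds and a dichotomy. Section 5 treats the full and variable domains, and Section 6 discusses what remains open.

## 2 Preliminaries

### 2.1 Syntax and Semantics

**Definition 1 (Syntax).** Fix countably infinite sets of propositional letters and of variables. Formulas are given by
$$\phi::=\top\mid \mathsf p\mid Kv(d)\mid Kf(C,d)\mid Ku(C,d)\mid\neg\phi\mid(\phi\wedge\phi)\mid K\phi ,$$
where $d$ is a variable and $C$ is a finite set of variables.

A *function domain* on a nonempty set $\mathbf G$ is a set $\mathbf F$ of finitary operations that contains the projections and is closed under composition. Nullary operations are allowed. This is the soundness condition of [8]. A model is a triple $\langle W,U,V\rangle$ with $W\ne\emptyset$, where $U$ evaluates letters and $V$ gives each variable a value in $\mathbf G$ at each world. Each set $C$ is listed in a fixed order. A function $f$ of arity $|C|$ *fits* $(C,d)$ if $V(w,d)=f(V(w,C))$ for all $w\in W$.

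**Definition 2 (Semantics).** The Boolean clauses are the usual ones, and $K\phi$ holds if $\phi$ holds at every world. Further,

- $Kv(d)$ holds if $V(\cdot,d)$ is constant;
- $Kf(C,d)$ holds if some function in $\mathbf F$ fits $(C,d)$;
- $Ku(C,d)$ holds if exactly one function in $\mathbf F$ fits $(C,d)$.

We write $L(\mathbf F)$ for the set of formulas valid over $\mathbf F$.

The truth of the last three kinds of atom depends only on the *value set* $S\subseteq\mathbf G^m$ of tuples taken by the $m$ variables in use. Any value set can be combined with any propositional S5 model by taking a product. Thus a satisfiability question reduces to finitely many questions of whether a nonempty value set gives specified truth values to specified atoms.

On $\mathbb R$ we use the following domains:

- $\mathrm{Aff}$, the real affine functions;
- $\mathrm{Pol}_{\mathbb Z}$ and $\mathrm{Pol}_{\mathbb R}$, the polynomials with integer and with real coefficients;
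- $\mathrm{Ent}$, the restrictions of entire functions with real Taylor coefficients;
- $\mathrm{Con}$, the continuous functions.

Two observations put the new operator in context. First, if $\mathrm{Pol}_{\mathbb R}\subseteq\mathbf F$, the $Ku$-free part of $L(\mathbf F)$ is Ding's decidable logic $\mathbb{LKVF}+\mathtt{EXT}$. His axioms are sound because $\mathbf F$ contains all constants. His countermodels for finitely many variables have finite value sets, on which every function is polynomial.

Second, suppose $\mathrm{Pol}_{\mathbb Z}\subseteq\mathbf F$ and distinct $f,g\in\mathbf F$ fit $(C,d)$. Then $f+n(g-f)$ fits for every integer $n$. So on these domains $Ku$ can equally be read as "at least one, and only finitely many".

### 2.2 The Base Formula

We abbreviate $Ku(C,d)$ by $C\Rightarrow d$ and write unions of variables by juxtaposition. Fix a finite set $P$ of *parameters*, three more variables $x,y,z$, and put $B=P\cup\{x,y,z\}$. Fix also finitely many *unknowns*. An unknown is meant to be an endomorphism of an abelian group, depending on the parameters.

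For each $I\subseteq B$ with $|I|\ge2$ take a new variable $s_I$, and let $s_{\{b\}}$ be $b$. For each unknown $a$ take five new variables. Their intended values are as follows.

| $s_I$ | $a[1]$ | $a[2]$ | $a[3]$ | $a[4]$ | $a[5]$ |
|---|---|---|---|---|---|
| $\sum_{b\in I}b$ | $y-ax$ | $z-ax$ | $z-ay$ | $y+z-ax$ | $z-a(x+y)$ |

Write $u\Leftrightarrow_b v$ for $(Pbu\Rightarrow v)\wedge(Pbv\Rightarrow u)$. The *base formula* $\Theta$ is the conjunction of the following atoms.

**(B1)** $B\Rightarrow v$ for every variable $v$ in use, including those in $B$.

**(B2)** $C\Rightarrow v$ whenever $I,J\subseteq B$ are disjoint and nonempty, $C$ is a two-element subset of $\{s_I,s_J,s_{I\cup J}\}$, and $v$ is any of these three variables.

**(B3)** For every unknown $a$:
$$Pxy\Rightarrow a[1],\qquad Pxz\Rightarrow a[2],\qquad Pyz\Rightarrow a[3],$$
$$Px\,s_{yz}\Rightarrow a[4],\qquad Ps_{xy}z\Rightarrow a[5],\qquad Px\,a[2]\Rightarrow z,\qquad Px\,a[2]\Rightarrow a[2],$$
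$$a[2]\Leftrightarrow_y a[4],\qquad a[2]\Leftrightarrow_y a[5],\qquad a[1]\Leftrightarrow_z a[4],\qquad a[3]\Leftrightarrow_x a[5].$$

**(B4)** One atom for each member of a given finite list of *conditions*:

| Condition | Atom |
|---|---|
| $a=-1$ | $Ps_{xy}\Rightarrow a[1]$ |
| $c=a+b$ | $P\,a[1]\,b[2]\Rightarrow c[4]$ |
| $c=ba$ | $P\,a[1]\,b[3]\Rightarrow c[2]$ |
| $a$ depends only on $P'\subseteq P$ | $P'xz\Rightarrow a[2]$ |

Any polynomial equation with integer coefficients reduces to conditions of the first three kinds, using extra unknowns for subterms. For instance, $n=n+n$ defines zero, and $b=a+n$ then expresses equality. We therefore allow arbitrary such equations as conditions.

**Proposition 3.** Let $(\mathbf G,+)$ be an abelian group whose addition and subtraction belong to $\mathbf F$. Suppose maps $\bar a:\mathbf G^P\to\operatorname{End}(\mathbf G,+)$ satisfy the conditions, and each operation $(p,g)\mapsto\bar a(p)g$ belongs to $\mathbf F$. Then $\Theta$ holds in the *standard model*, where $W=\mathbf G^B$ and every variable has its intended value.

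*Proof.* In every atom $C\Rightarrow d$ above, the tuple $C$ takes all values in $\mathbf G^C$. Hence at most one function fits. A fitting function in $\mathbf F$ is given by the table of intended values or by one of the identities
$$a[4]=a[2]+y=a[1]+z,\qquad a[5]=a[2]-\bar ay=a[3]-\bar ax,\qquad z=a[2]+\bar ax.$$
For sums and products use $c[4]=a[1]+b[2]$ and $c[2]=b[3]+\bar b\,a[1]$. For the last condition in (B4), substitute $x$ for the parameters outside $P'$. ∎

We now show that every model of $\Theta$ resembles a standard one. For the rest of this section, fix such a model over an arbitrary $\mathbf F$. By (B1), each variable $v$ has a unique witness $\hat v:\mathbf G^B\to\mathbf G$ in $\mathbf F$. For $b\in B$ this is a projection.

**Proposition 4.** For each triple in (B2), the function fitting $(\{s_I,s_J\},s_{I\cup J})$ is a quasigroup operation whose two divisions lie in $\mathbf F$. Moreover, $f\in\mathbf F$ fits $(C,d)$ if and only if $\hat d=f(\hat C)$ on all of $\mathbf G^B$.

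*Proof.* Let $q,l,r\in\mathbf F$ compute the third, second and first member of the triple from the other two. Then the identities
$$l(u,q(u,v))=v,\quad r(q(u,v),v)=u,\quad q(u,l(u,w))=w,\quad q(r(w,v),v)=w$$
hold everywhere. Indeed, in each case both sides fit a pair for which (B2) asserts uniqueness.

Suppose $g,h\in\mathbf F$ agree on every tuple $V(w,B)$. The function $t\mapsto l(h(t),q(g(t),t_x))$ fits $(B,x)$, so it equals $t_x$ everywhere. Applying $q(h(t),\cdot)$ gives $q(g(t),t_x)=q(h(t),t_x)$, and cancellation gives $g=h$. If $f$ fits $(C,d)$, apply this to $\hat d$ and $f(\hat C)$. The converse is immediate. ∎

From now on we drop the hats and regard variables as functions on $\mathbf G^B$. An atom $C\Rightarrow d$ then implies that points agreeing on $C$ agree on $d$. Fix a point $o\in\mathbf G^B$.

**Proposition 5.** There are an abelian group operation $+$ on $\mathbf G$ and bijections $\pi_b:\mathbf G\to\mathbf G$, for $b\in B$, with the following property. After applying $\pi_b$ to coordinate $b$, the point $o$ is zero and each $s_I$ has the same level sets as the sum of the coordinates in $I$. If the entries of $o$ are constants of $\mathbf F$, then $+$, $-$, $\pi_b$ and $\pi_b^{-1}$ belong to $\mathbf F$.

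*Proof.* By induction from (B2), $s_I$ depends only on the coordinates in $I$. Put $s=s_B$. For nonempty $I\ne B$ we have $s=q_I(s_I,s_{B\setminus I})$, where $q_I$ is a quasigroup operation.

Let $\pi_b(g)$ be the value of $s$ at the point obtained from $o$ by changing coordinate $b$ to $g$. Taking $I=\{b\}$ shows that $\pi_b$ is a bijection. Pass to the new coordinates and write $0$ for $s(o)$. Now $o=(0,\dots,0)$, and $s$ has value $g$ at any point with one entry $g$ and all other entries $0$.

Let $t|I$ be $t$ with the entries outside $I$ replaced by $0$. Cancellation in $q_I$ gives
$$s_I(t)=s_I(t')\iff s(t|I)=s(t'|I).\tag{1}$$
Consequently we may change the entries in $I$ without changing $s(t)$, provided that $s(t|I)$ is preserved. In particular, an entry can be moved to a position holding $0$.

Since $|B|\ge3$, two entries $g,h$ among zeros can be moved to any two positions, in either order. Define $g+h$ as the common value of $s$ at these points. This operation is commutative and has identity $0$. Replacing two entries $g,h$ by $g+h,0$ preserves $s$. Doing so in two ways at a point with three entries proves associativity, and repeating it shows that $s$ is the sum of all entries. Translations are bijective because $q_{\{b\}}$ is a quasigroup operation. So we have an abelian group, and (1) gives the level sets of $s_I$.

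Finally, $\pi_b$, $\pi_b^{-1}$, $+$ and $-$ are composites of the $s_I$, the $q_I$, their divisions and the entries of $o$. ∎

We use these new coordinates below.

**Proposition 6.** For each unknown $a$ there is a map $\bar a:\mathbf G^P\to\operatorname{End}(\mathbf G,+)$ such that, for every fixed $p$, each $a[j]$ has the same level sets in $(x,y,z)$ as its intended value. These maps satisfy the conditions. If the entries of $o$ are constants of $\mathbf F$, then $(p,g)\mapsto\bar a(p)g$ belongs to $\mathbf F$.

*Proof.* Fix $p$. The variable $a[2]$ is a function of $(x,z)$; let $\theta$ be the equivalence relation that it induces on $\mathbf G^2$. For each fixed $y$, the variable $a[4]$ also induces $\theta$. It depends only on $(x,y+z)$, so
$$a[4](x,g,z)=a[4](x,0,z+g).$$
Comparing $y=g$ with $y=0$ shows that $\theta$ is invariant under translations of $z$. The same argument with $a[5]$ gives invariance under translations of $x$. Thus $\theta$ is the coset relation of a subgroup $H\le\mathbf G^2$.

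For each $x$, the map $z\mapsto a[2](x,z)$ is a bijection onto $\mathbf G$. To see this, let $f$ and $h$ witness $Pxz\Rightarrow a[2]$ and $Px\,a[2]\Rightarrow z$. The function $h$ gives injectivity. In the original coordinates, $f(p,x,h(p,x,u))=u$ holds everywhere, by uniqueness in $Px\,a[2]\Rightarrow a[2]$. This gives surjectivity.

Hence $H$ is the graph of an endomorphism $\bar a(p)$, and $a[2]$ has the intended level sets. So do $a[4]$ and $a[5]$, by setting $y=0$ as above. Setting $z=0$ in $a[4]$ handles $a[1]$, and setting $x=0$ in $a[5]$ handles $a[3]$.

The element $\bar a(p)g$ is the solution $z$ of $a[2](p,g,z)=a[2](p,0,0)$. It is computed using $h$, the maps $\pi_b^{\pm1}$ and the entries of $o$, which proves the last assertion.

For the conditions, compare the origin of the fibre over $p$ with the following points.

- The point $(g,-g,0)$ agrees with the origin on $s_{xy}$. Agreement on $a[1]$ gives $\bar ag=-g$.
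- The point $(g,\bar ag,\bar bg)$ agrees with it on $a[1]$ and $b[2]$. Agreement on $c[4]$ gives $\bar cg=\bar ag+\bar bg$.
- The point $(g,\bar ag,\bar b\bar ag)$ agrees with it on $a[1]$ and $b[3]$. Agreement on $c[2]$ gives $\bar cg=\bar b\bar ag$.

Lastly, $P'xz\Rightarrow a[2]$ makes $\theta$, and therefore $\bar a(p)$, depend only on the parameters in $P'$. ∎

## 3 Continuous Function Domains

Throughout this section, $\mathbf F$ is any function domain with
$$\mathrm{Pol}_{\mathbb Z}\subseteq\mathbf F\subseteq\mathrm{Con}.$$

### 3.1 Encoding Systems of Equations

**Definition 7.** A *system* $\Sigma$ consists of finitely many unknown functions of real coordinates $t_1,t_2,t_3$ and finitely many polynomial equations, with integer coefficients, in these functions and coordinates. Each unknown is assigned a subset of the coordinates on which it is allowed to depend. A solution must satisfy the equations at every point of $\mathbb R^3$.

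The base formula handles the equations and the restrictions on dependence. What it lacks is the coordinates themselves. We will represent $t_i$ by an unknown $\tau_i$, and we must force $\tau_i$ to take every real value.

To see why, consider $f(t_1)-g(t_2)=(t_1-t_2)h$. This equation forces $f$ and $g$ to be the same function. If $t_1$ and $t_2$ are replaced by different constants, it forces nothing.

The following polynomials will exclude that possibility. Let $\mathcal J$ consist of the six nonempty subsets of $\{1,2,3\}$ other than $\{1\}$, and put
$$f_J(t)=\prod_{i\in J}t_i-t_1\qquad(J\in\mathcal J).$$
Each $f_J$ is affine in each coordinate separately. All of them vanish at both $(0,0,0)$ and $(1,1,1)$, so together they do not determine $t_1$. Their gradients, however, span its gradient.

**Lemma 8.** There are $r_J\in\mathbb Z[t_1,t_2,t_3]$ with $\sum_J r_J\nabla f_J=(1,0,0)$.

*Proof.* Consider the quotient of $\mathbb Z[t]^3$ by the submodule generated by the gradients. Write $e_1,e_2,e_3$ for the standard basis. The singletons $J$ give $e_1=e_2=e_3$ in the quotient. The other sets show that $e_1$ is annihilated by
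$$t_i+t_j-1\quad(i<j),\qquad t_1t_2+t_1t_3+t_2t_3-1.$$
Modulo these polynomials, all $t_i$ equal one element $t$ satisfying $2t=1$ and $3t^2=1$. Multiplying the last equation by $4$ gives $3=4$. So they generate the unit ideal, and $e_1=0$ in the quotient. ∎

Given $\Sigma$, take $P=\{p_1,p_2,p_3\}$ and write $P_i=P\setminus\{p_i\}$. Replace each $t_i$ in the equations by a new unknown $\tau_i$ that depends only on $p_i$. Translate the other restrictions on dependence by replacing $t_i$ with $p_i$. Add unknowns and equations
$$\sigma=\tau_1+\tau_2+\tau_3,\qquad \delta_{J,i}=(\partial_if_J)(\tau_1,\tau_2,\tau_3)\quad(J\in\mathcal J,\ 1\le i\le3).$$
Also take new variables $w_J$ and $m_{J,i}$, and include them in (B1). Let $\Theta_\Sigma$ be the resulting base formula together with these atoms:

**(C1)** $s_P\,xz\Rightarrow\sigma[2]$.

**(C2)** $Pz\Rightarrow w_J$ and $Pw_J\Rightarrow z$, for every $J$.

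**(C3)** For every $J$ and $i$,
$$P\,\delta_{J,i}[2]\Rightarrow m_{J,i},\qquad P_i\,s_{p_ix}\,z\Rightarrow m_{J,i},\qquad P_i\,x\,m_{J,i}\Rightarrow w_J.$$

Finally, define
$$\phi_\Sigma\;=\;\Theta_\Sigma\to Kf\bigl(\{z\}\cup\{w_J:J\in\mathcal J\},\,p_1\bigr).$$
This formula is computable from $\Sigma$ and does not depend on $\mathbf F$.

**Proposition 9.** If $\Sigma$ has a solution in $\mathbf F$, then $\phi_\Sigma\notin L(\mathbf F)$.

*Proof.* Take the standard model over ordinary addition. Let each unknown act by multiplication by its value in the solution, with $\bar\tau_i(p)=p_i$. The auxiliary unknowns are integer polynomials in the others, so they also belong to $\mathbf F$. Put
$$w_J=z-f_J(p),\qquad m_{J,i}=z-f_J(p+xe_i).$$
Since $f_J$ is affine in $p_i$,
$$m_{J,i}=\delta_{J,i}[2]-f_J(p)=w_J-(\partial_if_J)(p)\,x,$$
and $\partial_if_J$ does not involve $p_i$. These expressions supply integer polynomial witnesses for (C2), (C3) and the new instances of (B1). For (C1) we have $\sigma[2]=z-s_Px$. In all these atoms the left side takes every possible tuple of values, so the witnesses are unique. Together with Proposition 3, this shows that $\Theta_\Sigma$ holds.

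The worlds with $x=y=z=0$ and $p=(0,0,0)$ or $p=(1,1,1)$ agree on $z$ and every $w_J$. They differ on $p_1$. Hence the consequent fails. ∎

**Proposition 10.** If $\phi_\Sigma\notin L(\mathbf F)$, then $\Sigma$ has a continuous solution.

*Proof.* Take a countermodel. Apply Propositions 4–6 with $o$ the zero vector, whose entries are constants of $\mathbf F$. The resulting group operation on $\mathbb R$ is continuous. Every continuous group operation on $\mathbb R$ is carried to ordinary addition by a homeomorphism [1].

Transport the model and $\mathbf F$ along this homeomorphism. Below we use only that the transported domain consists of continuous functions and contains the constants and operations listed in Propositions 5 and 6.

Each $\bar a(p)$ is now a continuous additive map of $\mathbb R$. We identify it with the real number by which it multiplies. This number is a continuous function of $p$.

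By (C1), $\bar\sigma(p)$ depends only on $p_1+p_2+p_3$. So for some continuous $\eta$,
$$\bar\tau_1(p_1)+\bar\tau_2(p_2)+\bar\tau_3(p_3)=\eta(p_1+p_2+p_3).$$
Setting two arguments to zero gives $\bar\tau_i(g)-\bar\tau_i(0)=\eta(g)-\eta(0)$. Substituting back shows that $\eta-\eta(0)$ is additive. Therefore
$$\bar\tau_i(p_i)=\lambda p_i+\mu_i$$
for real numbers $\lambda,\mu_1,\mu_2,\mu_3$.

If $\lambda\ne0$, use $t_i=\lambda p_i+\mu_i$ as coordinates. This change preserves the restrictions on dependence, so the functions $\bar a$ give a continuous solution of $\Sigma$.

It remains to exclude $\lambda=0$. In that case each $\bar\delta_{J,i}$ is the constant $\delta=(\partial_if_J)(\mu)$. Fix $J$ and $i$, and consider three points, written as $(p;x,z)$ with $y=0$:
$$(p;\,0,\,z),\qquad(p;\,g,\,z+\delta g),\qquad(p+ge_i;\,0,\,z+\delta g).$$
The first two agree on $P$ and $\delta_{J,i}[2]$. The last two agree on $P_i$, $s_{p_ix}$ and $z$. By (C3), all three agree on $m_{J,i}$. The first and third also agree on $P_i$ and $x$, so they agree on $w_J$.

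By (C2), $w_J$ is a function of $(p,z)$, and we have shown that $w_J(p+ge_i,z+\delta g)=w_J(p,z)$. Applying this in each of the three directions gives
$$w_J(p,z)=w_J\bigl(0,\;z-\nabla f_J(\mu)\cdot p\bigr).$$
Evaluate the witness of $Pw_J\Rightarrow z$ at parameter $0$. This recovers $z-\nabla f_J(\mu)\cdot p$ from $w_J$ by a function in $\mathbf F$. Hence $\nabla f_J(\mu)\cdot p$ is an $\mathbf F$-function of $z$ and $w_J$.

Multiplication by $\mu_i=\bar\tau_i(0)$ belongs to $\mathbf F$ by Proposition 6. So does multiplication by any element of $\mathbb Z[\mu_1,\mu_2,\mu_3]$. Lemma 8 now gives
$$p_1=\sum_J r_J(\mu)\,\bigl(\nabla f_J(\mu)\cdot p\bigr),$$
which expresses $p_1$ as an $\mathbf F$-function of $z$ and the $w_J$. The coordinate changes $\pi_b^{\pm1}$ also belong to $\mathbf F$. Thus the consequent of $\phi_\Sigma$ holds in the countermodel, a contradiction. ∎

For $\mathbf F=\mathrm{Con}$ the two propositions give an equivalence. For the other domains, we will use systems that have a solution in the smaller class whenever they have a continuous one.

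### 3.2 Substitution, Derivatives and Hardness

Call an unknown *unary* if it may depend only on $t_1$.

**Lemma 11.** Let $f,g$ be unary unknowns and $e\in\mathbb Z[t]$. Each of the requirements $g=f\circ e$ and $g=f'$ can be replaced by equations with new unknowns, in such a way that:

1. every continuous solution of the equations satisfies the requirement;
2. if $f,g\in\mathrm{Pol}_{\mathbb Z}$ satisfy the requirement, the new unknowns can be chosen in $\mathrm{Pol}_{\mathbb Z}$, and likewise for $\mathrm{Ent}$.

*Proof.* Take $\tilde f$ depending only on $t_2$, and unrestricted unknowns $h,k$. In both cases require
$$f-\tilde f=(t_1-t_2)h.$$
Setting $t_2=t_1$ shows that $\tilde f$ is a copy of $f$.

For substitution, add $g-\tilde f=(e(t_1)-t_2)k$. Setting $t_2=e(t_1)$ gives $g=f\circ e$.

For differentiation, add $g-h=(t_1-t_2)k$ instead. Then $h(t,t,0)=g(t)$. Away from the diagonal, $h$ is the difference quotient of $f$. Its continuity implies that $f$ is differentiable with derivative $g$.

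For the second assertion, each required division is a division by $t_2-u(t_1)$ of a function that vanishes on $t_2=u(t_1)$. Here $u$ is an integer polynomial. The quotient is again an integer polynomial, or entire, as the case may be. ∎

Constant substitutions let us impose initial values, and repeated use of the lemma gives higher derivatives.

We use two known hardness results. Solvability of Diophantine equations over $\mathbb Z$ is $\Sigma^0_1$-complete [15]. It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine has a *recurring* computation: one that starts at location $0$ with both counters zero and visits location $0$ infinitely often [3].

**Theorem 12.** Let $\mathbf F$ be a function domain with $\mathrm{Pol}_{\mathbb Z}\subseteq\mathbf F\subseteq\mathrm{Con}$.

1. $L(\mathbf F)$ is $\Pi^0_1$-hard. In particular, it is not recursively enumerable and has no sound and complete recursive axiomatization.
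2. If also $\mathrm{Ent}\subseteq\mathbf F$, then $L(\mathbf F)$ is $\Pi^1_1$-hard.

Both bounds hold for implications from a conjunction of $Ku$ atoms to a single $Kf$ atom, with at most seven variables in the first argument of any atom.

*Proof.* (1) Given $D\in\mathbb Z[n_1,\dots,n_k]$, treat each $n_j$ as an unknown depending on no coordinates. Take unary unknowns $X_j$, and use Lemma 11 to form a system $\Sigma$ expressing
$$D(n_1,\dots,n_k)=0,\qquad(1-t^2)X_j''-tX_j'+n_j^2X_j=0,\qquad X_j(1)=1.$$
If $D$ has an integer zero, the Chebyshev polynomials $X_j=T_{|n_j|}$ give a solution in $\mathrm{Pol}_{\mathbb Z}$.

Conversely, take a continuous solution and put $u(\theta)=X_j(\cos\theta)$. Then $u''+n_j^2u=0$, $u(0)=1$ and $u'(0)=0$. So $u(\theta)=\cos(n_j\theta)$. Since $u(2\pi)=1$, the real number $n_j$ is an integer.

By Propositions 9 and 10, $\phi_\Sigma\in L(\mathbf F)$ exactly when $D$ has no integer zero.

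(2) Given a machine, take unary unknowns $q,c_1,c_2,v_1,v_2,u$. We want the following to hold at each $n\in\mathbb N$:

- $(q,c_1,c_2)(n+1)$ is a successor of the configuration $(q,c_1,c_2)(n)$;
- $q(n)=0$ or $u(n+1)^2=u(n)^2-1$.

Write a test $c_j(n)>0$ as $c_j(n)=1+v_j(n)^2$. The two requirements then form a positive Boolean combination of polynomial equations. Using products for disjunctions and sums of squares for conjunctions, combine them into one equation $\Delta(n)=0$. Here $\Delta(t)$ is an integer polynomial in the values of the unknowns at $t$ and $t+1$.

With two further unary unknowns $g,h$, form a system $\Sigma$ expressing
$$q(0)=c_1(0)=c_2(0)=0,\qquad g(t)=-t\,g(t-1),\qquad\Delta(t)=g(t)h(t).$$

In a continuous solution, $g$ vanishes on $\mathbb N$ by induction, and so does $\Delta$. The values of $(q,c_1,c_2)$ on $\mathbb N$ therefore form a computation. If $q(n)$ were eventually nonzero, the nonnegative number $u(n)^2$ would decrease by $1$ forever. Thus the computation is recurring.

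Conversely, take a recurring computation. Let $u(n)^2$ be the number of steps from time $n$ to the first visit to location $0$ at or after $n$. Choose $v_j(n)$ to witness the positive tests. Every real sequence is interpolated on $\mathbb N$ by a function in $\mathrm{Ent}$, so all six sequences have such extensions.

Put $g(t)=1/\Gamma(-t)$. It is entire, satisfies $g(t)=-t\,g(t-1)$, and its zeros are simple and are exactly the points of $\mathbb N$. Hence $h=\Delta/g$ is entire, and $\Sigma$ has a solution in $\mathrm{Ent}$.

So $\phi_\Sigma\in L(\mathbf F)$ exactly when the machine has no recurring computation. The final assertion follows from the form of $\phi_\Sigma$, since $|B|=|\mathcal J|=6$. ∎

The first part applies, for example, to the continuous semialgebraic functions and to the continuous functions definable in any expansion of the real field. The second applies to the analytic functions and to the $C^r$ functions for every $0\le r\le\infty$.

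## 4 Affine, Polynomial and All Continuous Functions

We next show that both bounds in Theorem 12 are attained. By Section 2.1, it suffices to examine value sets $S\subseteq\mathbb R^m$. We use Tarski's decision procedure for the real field [17].

**Proposition 13.** $L(\mathrm{Aff})$ is decidable.

*Proof.* Replacing $S$ by at most $m+1$ of its points with the same affine hull preserves all atoms. Every atom is then a first-order statement about the coordinates of those points. ∎

For polynomials we need a degree bound. There is a computable function $\beta(m,D)$ with the following property. Let $S\subseteq\mathbb R^m$ be the zero set of a polynomial of degree at most $D$. Then the ideal $I(S)$ of polynomials vanishing on $S$ has, for every monomial order, a reduced Gröbner basis of degree at most $\beta(m,D)$. This combines Neuhaus's bound for generators of real radicals [16] with Dubé's bound for Gröbner bases [9].

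**Proposition 14.** Satisfiability over $\mathrm{Pol}_{\mathbb R}$ is recursively enumerable.

*Proof.* All atoms depend only on $I(S)$. We may therefore assume that $S$ is a nonempty real algebraic set, defined by one polynomial of some degree $D$.

Given $(C,d)$, choose an order eliminating the indeterminates outside $C$. If a polynomial fits $(C,d)$, then so does the normal form of the indeterminate $X_d$. That normal form is either $X_d$ or $X_d$ minus a member of the reduced basis. Its degree is thus at most $\max(1,\beta(m,D))$.

A fitting polynomial is unique exactly when $I(S)$ contains no nonzero polynomial in the indeterminates of $C$. If there is such a polynomial, there is one in the Gröbner basis.

For fixed $D$, each atom is consequently a first-order statement about the coefficients defining $S$. Apply Tarski's procedure for $D=0,1,2,\dots$. ∎

**Proposition 15.** Satisfiability over $\mathrm{Con}$ is $\Sigma^1_1$.

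*Proof.* Replacing $S$ by a countable dense subset does not change which continuous functions fit. So a value set can be coded by a sequence of real tuples.

The atom $Kf(C,d)$ holds exactly when the $d$-coordinate is a function of the $C$-coordinates that is uniformly continuous on bounded sets. Indeed, such a function extends continuously to the closure of its domain, and then to $\mathbb R^C$ by Tietze's theorem. The atom $Ku(C,d)$ holds exactly when, in addition, the projection of $S$ is dense in $\mathbb R^C$. These conditions, and the condition for $Kv(d)$, are arithmetical in the sequence. ∎

**Theorem 16.** $L(\mathrm{Pol}_{\mathbb R})$ is $\Pi^0_1$-complete and $L(\mathrm{Con})$ is $\Pi^1_1$-complete.

*Proof.* Combine Theorem 12 with Propositions 14 and 15. ∎

For two natural families of domains, one nonaffine function is enough to rule out an axiomatization.

**Theorem 17.** Suppose $\mathrm{Aff}\subseteq\mathbf F\subseteq\mathrm{Con}$, and $\mathbf F$ either consists of polynomials or is closed under locally uniform limits. If $\mathbf F=\mathrm{Aff}$, then $L(\mathbf F)$ is decidable. Otherwise it is not recursively enumerable.

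*Proof.* The first case is Proposition 13. In the second, some member of $\mathbf F$ is nonaffine on a line, so $\mathbf F$ contains a nonaffine unary function $f$.

If $f$ is a polynomial, repeated finite differences give a quadratic, and hence $t^2\in\mathbf F$.

If $\mathbf F$ is closed under locally uniform limits, it contains the convolutions of $f$ with smooth compactly supported functions, as limits of Riemann sums. These approximate $f$, so one of them, say $g$, has $g''(a)\ne0$ at some point $a$. Then
$$\frac{g(a+ht)+g(a-ht)-2g(a)}{h^2g''(a)}\longrightarrow t^2\qquad(h\to0)$$
locally uniformly.

In either case $\mathbf F$ contains $uv=((u+v)^2-u^2-v^2)/2$, and Theorem 12 applies. ∎

## 5 Full and Variable Function Domains

Ding also considered the domain of all functions, and domains that vary with the model. For these, the parameter-free part of Section 2.2 suffices. The argument is a word-problem reduction in the manner of [11, 13, 14].

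We use Gurevich's theorem, in the form given in [10]. Among implications $\bigwedge_i u_i=v_i\to u=v$ between words, those true in all semigroups are effectively inseparable from those false in some finite semigroup.

Given such an implication $\chi$, take $P=\emptyset$ and an unknown for each letter. Impose the conditions $u_i=v_i$ and $e=u-v$, where $e$ is a new unknown. Put
$$\psi_\chi=\Theta\to Kf(\{z\},e[2]).$$

**Proposition 18.** If $\chi$ holds in all semigroups, then $\psi_\chi$ is valid over every function domain. If $\chi$ fails in a finite semigroup, then $\psi_\chi$ fails over the full domain on some finite set and over the full domain on every infinite set.

*Proof.* In the first case, Proposition 6 gives $\bar e=0$ in any model of $\Theta$. The witness of $B\Rightarrow e[2]$ then depends only on $z$. Identifying its three arguments gives a unary member of $\mathbf F$ that fits $(\{z\},e[2])$.

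In the second case, adjoin an identity to the finite semigroup. Let $A$ be the vector space over $\mathbb F_2$ with the resulting monoid as a basis. The letters act by left multiplication, and $\bar e\ne0$. In the standard model, $z-\bar ex$ is not a function of $z$, so $\psi_\chi$ fails. For infinite $\mathbf G$, replace $A$ by a direct sum of $|\mathbf G|$ copies. ∎

**Theorem 19.** The formulas valid over all function domains form a $\Sigma^0_1$-complete set. So do those valid over the full domain on any fixed infinite set. The formulas valid over all function domains on finite sets form a $\Pi^0_1$-complete set.

*Proof.* Models with a variable domain have a recursive first-order axiomatization. Use predicates for worlds, values and $n$-ary functions, with evaluation maps and axioms for extensionality, projections and composition. Our truth conditions are first-order in this language, so validity is recursively enumerable.

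Over a full domain on an infinite set, $Kf(C,d)$ is functionality, and $Ku(C,d)$ adds that $C$ takes every tuple of values. These are first-order conditions on the value set. By Löwenheim–Skolem, validity is independent of the infinite cardinality and is recursively enumerable.

On finite sets, satisfiability is recursively enumerable. For a formula with $m$ variables, enumerate finite value sets together with collections of operations of arity at most $m$ that contain the projections and are closed under composition. These collections are exactly the relevant parts of function domains.

A recursively enumerable set that contains one member of an effectively inseparable pair of recursively enumerable sets, and misses the other, is $\Sigma^0_1$-complete. Proposition 18 therefore gives all three lower bounds. ∎

**Table 1.** Function domains and validity with $Ku$.

| Function domain | Validity |
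|---|---|
| Real affine functions | decidable |
| Any domain between $\mathrm{Pol}_{\mathbb Z}$ and $\mathrm{Con}$ | $\Pi^0_1$-hard |
| Real polynomials | $\Pi^0_1$-complete |
| Any domain between $\mathrm{Ent}$ and $\mathrm{Con}$ | $\Pi^1_1$-hard |
| All continuous real functions | $\Pi^1_1$-complete |
| All functions on an infinite set | $\Sigma^0_1$-complete |
| Variable domain | $\Sigma^0_1$-complete |
| Variable domain on finite sets | $\Pi^0_1$-complete |

## 6 Discussion and Future Work

The choice between "a" and "the" changes what the language can observe. Over any domain containing the real polynomials, $Kf$ sees only functionality. Adding $Ku$ distinguishes polynomials from continuous functions, and both from arbitrary functions. An agent who admits all functions on $\mathbb R$ has a recursively enumerable logic. An agent who admits only the continuous ones has a $\Pi^1_1$-complete logic.

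Ding also suggested a probabilistic account. Suppose $\mathbf F$ is countable and a prior gives positive weight to every function of the relevant arity. Condition it on fitting $(C,d)$, when some function fits. The posterior is concentrated on one function exactly when $Ku(C,d)$ holds. Thus, for countable domains covered by Theorem 12, a language that expresses this posterior certainty along with $Kf$ is also non-axiomatizable. Our argument does not address confidence thresholds below one.

Theorem 17 leaves a more general question. Does every domain of continuous functions that properly contains $\mathrm{Aff}$ have a non-axiomatizable logic? The piecewise linear functions are a first test case. They need not contain a multiplication, which our standard models use throughout.

We have also not determined the exact degrees for the smooth and analytic domains. The continuous upper bound uses Tietze's theorem, and a corresponding argument would need a suitable criterion for smooth or analytic extension. Finally, Theorem 19 shows that effective complete proof systems exist for the full infinite domain and for variable domains. It would be useful to find natural ones whose rules stay within the epistemic language.
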